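# Finitely Many Fixed Sensors Determine a Gaussian Prior: Learning PDE Inverse Operators without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator networks for inverse problems in partial differential equations (PDEs) are increasingly trained on measurements alone. When all samples are recorded by the same finite set of sensors, it is unclear whether such data contain enough information, and for linear models they do not. We show that they do when the unknown is a Gaussian random field passed through an exponential, sigmoid or softplus activation. For every nondegenerate analytic Gaussian field, the joint law of finitely many fixed measurements determines the entire mean and covariance functions. Neither stationarity nor a finite-dimensional parameterization is assumed. The result covers two inverse source problems, Darcy flow and the Calderón problem. We prove a logarithmic stability estimate and deduce that unlabeled data asymptotically attain the risk of supervised training. For priors of finite rank, we also show that a zero of the physics-informed loss recovers the unknown trunk space.

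## 1 Introduction

Neural networks have become a common tool for problems governed by PDEs. Physics-informed training builds the equation into the loss (Raissi et al., 2019), and operator learning produces one map that serves a whole population of instances (Lu et al., 2021). In an inverse problem, this map sends measurements to an unknown source or coefficient. It is usually fitted to labeled pairs (Molinaro et al., 2023), although the label is exactly what cannot be measured.

Cho and Son (2025) introduced Physics-Informed Deep Inverse Operator Networks (PI-DIONs) to remove the labels. Their samples are generated from Gaussian random fields and recorded by the same $L$ sensors, and their network predicts the unknown at any resolution. Their analysis lets $L$ grow like $\epsilon^{-2}$ for accuracy $\epsilon$, so that each sample is nearly determined by its own data. With $L$ fixed, a sample is not determined, and the best prediction depends on the prior. Labels reveal the prior. The basic question is therefore whether unlabeled readings of one fixed, finite set of sensors reveal it too.

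For linear models the answer is no, because nothing can be learned in the null space of the measurement (Chen et al., 2021; Tachella et al., 2023). The known remedies change the data or the assumptions. One varies the measurement between samples (Bora et al., 2018; Majid et al., 2026), or assumes invariance under a group, as has also been done for clipped measurements (Sechaud et al., 2026). In the spirit of empirical Bayes, Akyildiz et al. (2024) calibrate finitely parameterized priors for Darcy flow by matching the law of the data.

The theory of inverse problems offers two neighboring types of result. Finitely many measurements determine a coefficient that belongs to a *known* finite-dimensional family (Alberti and Santacesaria, 2019; Alberti et al., 2026). The law of the *full* Dirichlet-to-Neumann map determines the law of a random coefficient whenever deterministic uniqueness holds, while finitely many statistical moments of that map do not (Cârstea, 2026). We know of no earlier result in which the law of finitely many such measurements determines a nonparametric prior. Our contributions are as follows:

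- We prove that finitely many fixed sensors determine a nondegenerate analytic Gaussian prior in four inverse problems, including the three benchmarks of Cho and Son. For the source problems, we can either drop analyticity or make the number of sensors depend on the dimension alone.
- We establish a stability estimate for the prior, and show that unlabeled data suffice to match supervised training asymptotically.
- For priors of finite rank, we show that the PI-DION loss identifies the trunk space. The number of sensors does not depend on the size of the trunk network.

## 2 Label-free learning with fixed sensors

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain inside a closed cube $Q$, and let $\|\cdot\|_n$ be the norm of $C^n(Q)$. The unknown is $\gamma=\phi(s)$, where $s$ is a random field on $Q$. The activation $\phi$ is the exponential, the sigmoid $e^t/(1+e^t)$ or the softplus $\log(1+e^t)$. Each is positive and increasing, with
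$$\phi(t)=e^t+O(e^{2t})\qquad(t\to-\infty).\tag{1}$$
Fix a ball $\Omega_m\Subset\Omega$, however small. We consider four problems.

- **Reaction-diffusion equation.** Here $\partial_tu-\Delta u=\gamma(x)g(t)$ on $\Omega\times(0,T)$ and $u=0$ on $\partial\Omega$. The known function $g$ lies between two positive constants. Sensors are linear functionals of $u(\cdot,0)$ and $u(\cdot,T)$.
- **Helmholtz equation.** Here $-\Delta u+u=\gamma$ with zero Neumann data. Sensors are weighted averages of $u$ over $\Omega_m$.
- **Darcy flow.** Here $-\nabla\cdot(a\nabla u)=f$ and $u=0$ on $\partial\Omega$. The known source is bounded and smooth, with $f\ge c\operatorname{dist}(\cdot,\partial\Omega)^2$. The permeability is $a=1+\gamma$ or, for the sigmoid, $a=1-\gamma=\phi(-s)$. Sensors are $\int fu$ and weighted averages of $u$ over $\Omega_m$.
- **Calderón problem** ($d\ge2$). The conductivity $a$ is as above, and the sensors read a finite block of the Dirichlet-to-Neumann map $\Lambda_a$.

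The Darcy source $100x(1-x)y(1-y)$ and the sigmoid output layer used by Cho and Son both fit this setting. After subtracting the response to $\gamma=0$, the data are
$$Y=\mathcal G(s)=\mathcal F(\phi(s))\in\mathbb R^L .$$
In each case $\mathcal G$ is continuous on $C(Q)$, and $|\mathcal G(s)|\le Ce^{\|s\|_0}$.

**Definition 1.** The sensors have *degree $\ell$* on a nonempty open set $D\subset\Omega$ if there are $w_1,\dots,w_L\in L^1(\Omega)$, a nonnegative $\omega\in L^1(\Omega)$ that is continuous and positive on $D$, and a positive integer $\beta$, such that:

- **(S1)** $|\mathcal F_l(\gamma)-\int_\Omega w_l\gamma|\le C\|\gamma\|_{L^\infty(\Omega)}^2$ whenever $\|\gamma\|_{L^\infty(\Omega)}\le\frac12$.
- **(S2)** $|\mathcal F(\gamma)|\ge c\int_\Omega\omega\min(\gamma,1)$, and $\int_{B_\rho(x)\cap\Omega}\omega\ge c\rho^\beta$ for $x\in\overline\Omega$ and $\rho\le1$.
- **(S3)** For each polynomial $P$ of degree at most $\ell$, some $w\in\operatorname{span}\{w_l\}$ satisfies $w\ge\omega P$ on $\Omega$ and $w=\omega P$ on $D$.

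**Proposition 1.** *Each of the four problems has sensors of every degree $\ell$, with $L\le\binom{\ell+d}{d}+1$ and with $D,\omega,\beta$ independent of $\ell$. For the reaction-diffusion and Calderón problems, $D=\Omega$.*

These sensors are constructed in Section 4.

A Gaussian field with mean $m$ and covariance $K$ is *smooth* if its paths lie in $C^\infty(Q)$. It is *analytic* if $m$ and $K$ are real analytic near $Q$ and $Q\times Q$. It is *nondegenerate* if its Cameron–Martin space is dense in every $C^n(Q)$. The squared exponential kernel, for example, gives a nondegenerate analytic field. Primes always refer to a second field and never denote derivatives.

If $\pi$ is the law of $s$, the risk of a predictor $A:\mathbb R^L\to L^2(\Omega)$ is
$$\mathcal R_\pi(A)=\mathbb E\,\|A(Y)-\gamma\|_{L^2(\Omega)}^2 .$$
Supervised training minimizes this risk, and its ideal outcome is the Bayes inverse operator $\mathbb E[\gamma\mid Y]$.

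The activation is essential. If $\gamma=s$ in a source problem, any finite set of sensors annihilates some nonzero polynomial $P$. Then $s$ and $s+P$ produce the same data, while their Bayes operators differ by $P$. This is the obstruction of Chen et al. (2021).

## 3 Identifying the prior from unlabeled measurements

Our results come in three steps. We first prove uniqueness of the prior. We then make it quantitative and apply it to learning. Finally, we return to the PI-DION loss.

### 3.1 Uniqueness of the prior

**Definition 2.** A function $h$ *peaks* on a set $Z\subset D$ of one or two points if $M=\max_{\overline\Omega}h$ is negative, is attained exactly on $Z$, and $\nabla^2h$ is negative definite on $Z$.

**Informal statements.** With probability roughly $e^{-c\lambda^2}$, a sample is close to $\lambda h$, where $h$ peaks on a prescribed pair of points. Then $\gamma$ consists of two narrow bumps. On their scale $s$ is nearly a polynomial, so finitely many sensors read its derivatives there. The frequency of such samples reveals the covariance between the two points. As the points can be placed anywhere in $D$, the rare samples scan this set while the sensors stay fixed.

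**Theorem 1.** *Let $s$ be a nondegenerate analytic Gaussian field, and consider any of the four problems. For all sufficiently large $\ell$, the sensors of Proposition 1 have the following property. If $s'$ is an analytic Gaussian field, possibly degenerate, and $\mathcal G(s')$ has the same law as $\mathcal G(s)$, then*
$$m'=m\qquad\text{and}\qquad K'=K .$$
*For the reaction-diffusion and Calderón problems, these identities hold on $\overline\Omega$ even if $s'$ is merely smooth.*

**Remark 1.** Against analytic $s'$, a single $\ell$ serves every family of such priors whose covariances form a compact subset of $C^\infty(Q\times Q)$. The theorem also holds with independent additive Gaussian noise of known law, since its characteristic function can be divided out.

For the source problems, localized sensors give more. Let $U=\Omega$ for the reaction-diffusion equation and $U=\Omega_m$ for the Helmholtz equation. For a ball $B=B_\rho(x_0)\Subset U$, put $\chi_B=(\rho^2-|x-x_0|^2)_+^2$ and define the *window*
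$$Y_B=\Big(\int\chi_B\,x^\alpha\gamma\,dx\Big)_{|\alpha|\le\ell_d},\qquad \ell_d=4\max(6,d+2).$$
Section 4 shows that its entries are sensor readings.

**Theorem 2.** *Let $s$ be a nondegenerate smooth Gaussian field. There is $\rho_0>0$ such that, for all balls $B_1,B_2\Subset U$ of radius at most $\rho_0$, the law of $(Y_{B_1},Y_{B_2})$ determines $m$ on $B_1$ and $K$ on $B_1\times B_2$ among all smooth Gaussian fields.*

Finitely many windows therefore determine a smooth prior on any compact subset of $U$. A single small window determines an analytic prior everywhere among analytic priors. In the plane, a window has 325 sensors.

### 3.2 Stability estimate and learning without labels

Fix complex neighborhoods of $Q$ and $Q\times Q$. Let $\mathcal P$ be the class of Gaussian laws whose mean and covariance extend holomorphically to them, with modulus at most a fixed constant. This class is infinite-dimensional and includes degenerate laws.

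**Theorem 3.** *Let $s$ be nondegenerate with law $\pi\in\mathcal P$, and take sensors of sufficiently large degree. There are $C,\kappa>0$ such that every $s'$ with law in $\mathcal P$ satisfies*
$$\sup_Q|m-m'|+\sup_{Q\times Q}|K-K'|\le C\Big(\log\frac2\epsilon\Big)^{-\kappa},$$
*where $\epsilon$ is the Prokhorov distance between the laws of $\mathcal G(s)$ and $\mathcal G(s')$.*

Given independent copies $Y_1,\dots,Y_N$ of $Y$, let $\hat\pi_N\in\mathcal P$ minimize the Prokhorov distance between its data law and their empirical law.

**Corollary 1.** *In the setting of Theorem 3, almost surely, the mean and covariance of $\hat\pi_N$ converge uniformly to $m$ and $K$ at rate $O((\log N)^{-\kappa})$. Moreover, for every uniformly bounded, equicontinuous class $\mathcal A$ of predictors, almost surely*
$$\sup_{A\in\mathcal A}\big|\mathcal R_{\hat\pi_N}(A)-\mathcal R_\pi(A)\big|\longrightarrow0 .$$

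A DeepONet architecture with tanh hidden layers and bounded weights is such a class. Minimizing its risk on pairs simulated from $\hat\pi_N$ is thus asymptotically as good as training on unlimited true labels. As the architecture grows, the limiting risk approaches that of the Bayes operator.

### 3.3 Identifiability of the trunk in PI-DIONs

A PI-DION predicts $\hat s=\sum_{i=1}^p\hat b_i(Y)\hat t_i$, with a branch network $\hat b$ and a trunk network $\hat t$. When its physics loss vanishes, its predicted state solves the PDE for $\phi(\hat s)$. The population data loss is then $\mathbb E|\mathcal G(\hat s)-Y|^2$.

**Theorem 4.** *Let $s=\sum_{i=1}^pb_it_i$, where $b$ is a nondegenerate Gaussian vector and $t_1,\dots,t_p$ form a basis of a space $V$ of analytic functions on $Q$. Suppose that some element of $V$ peaks at a single point $z$, and that the vectors $\nabla t_i(z)$ span $\mathbb R^d$. Take sensors of degree $4\max(2p+1,\beta)$.*

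*Let $\hat t_1,\dots,\hat t_p$ be any analytic functions on $Q$, and let $\hat b$ be any branch with $\mathbb Ee^{c|\hat b(Y)|^2}<\infty$ for some $c>0$. If the data loss vanishes, then $\operatorname{span}\{\hat t_i\}=V$. In particular, if $\mathcal G$ is injective on $V$, then $\hat s=s$ almost surely.*

The hypothesis on $V$ holds whenever $V$ approximates quadratic polynomials well enough in $C^2$. The last condition only asks that the sensors would suffice if the trunk were known.

## 4 Benchmark problems

We now prove Proposition 1. Since $\Omega$ is Lipschitz, $B_\rho(x)\cap\Omega$ contains a ball of radius $c\rho$ at distance at least $c\rho$ from $\partial\Omega$, for $x\in\overline\Omega$ and $\rho\le1$. We write $P^*=\max_QP$.

### 4.1 Reaction-diffusion equation: Inverse source problem using initial and final data

Duhamel's formula gives $u(T)=e^{T\Delta}u(0)+S\gamma$, where $S=\int_0^Tg(t)e^{(T-t)\Delta}dt$. On a Dirichlet eigenfunction with eigenvalue $\lambda_j$, the operator $S$ multiplies by at least $c/\lambda_j$. Hence, if $\psi\in H_0^1$ and $\Delta\psi\in L^2$, then $\varphi=S^{-1}\psi\in L^2$ and
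$$\int\varphi\,u(T)-\int(e^{T\Delta}\varphi)\,u(0)=\int\psi\gamma .$$
This applies to the window weights. It also applies to $\psi=\omega x^\alpha$ with $|\alpha|\le\ell$, where $\omega\in H_0^1$ solves $-\Delta\omega=1$. Comparison on inscribed balls gives $\omega\ge\operatorname{dist}(\cdot,\partial\Omega)^2/(2d)$. Thus (S1)–(S3) hold with $D=\Omega$ and $\beta=d+2$.

### 4.2 Helmholtz equation: Inverse source problem using internal averages

If $\psi\in H^2$ has compact support in $\Omega_m$, then $\int(\psi-\Delta\psi)u=\int\psi\gamma$. This covers the windows.

Let $\omega$ solve $-\Delta\omega+\omega=\varphi_0$ with zero Neumann data, where $\varphi_0\in C_c^\infty(\Omega_m)$ is nonnegative and nonzero. Then $\int\varphi_0u=\int\omega\gamma$, and $\omega\ge c>0$ by the Harnack inequality for the Neumann problem. Choose a cutoff $0\le\chi\le1$ in $C_c^\infty(\Omega_m)$ that equals one on a ball $D$. The kernels $\omega$ and $\chi\omega x^\alpha$ satisfy (S1) and (S2) with $\beta=d$. For (S3), take $w=\omega\big(P^*+\chi(P-P^*)\big)$.

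### 4.3 Darcy flow: Unknown permeability

Let $a=1\pm\gamma$, let $u_0$ be the solution for $a=1$, and put $\omega=|\nabla u_0|^2$. For $\psi\in H_0^1$ with $\Delta\psi\in L^2$, the weak formulation gives
$$\mathcal F_\psi(\gamma):=\pm\int(u-u_0)\Delta\psi=\int\gamma\,\nabla u\cdot\nabla\psi .$$
For $\|\gamma\|_\infty\le\frac12$ we have $\|\nabla(u-u_0)\|_{L^2}\le C\|\gamma\|_\infty$. So (S1) holds with kernel $\nabla u_0\cdot\nabla\psi$.

The choice $\psi=u_0$ is the sensor $\int fu$, and energy inequalities of the kind used by Kang et al. (1997) give (S2). If $a=1-\gamma$, the Dirichlet principle with trial function $u_0$ yields $\int f(u-u_0)\ge\int\omega\gamma$. If $a=1+\gamma$, then
$$\int fu=\int\big(2\nabla u_0\cdot\nabla u-a|\nabla u|^2\big)\le\int\frac\omega a,\qquad\text{so}\qquad\int f(u_0-u)\ge\int\frac{\omega\gamma}{1+\gamma}.$$
Testing $-\Delta u_0=f$ with a bump on the interior ball of radius $c\rho$ gives $c\rho^{d+2}\le\rho^{d/2-1}(\int_{B_\rho(x)\cap\Omega}\omega)^{1/2}$. Thus $\beta=d+6$.

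Since $f>0$, the field $\nabla u_0$ is nonzero somewhere in $\Omega_m$. Near such a point choose flow-box coordinates $(\tau,\theta)$ in which $\nabla u_0\cdot\nabla=\omega\,\partial_\tau$. Let $0\le\chi\le1$ be a cutoff in the box that equals one on a ball $D$. Let $\eta(\tau)\ge0$ be a bump of integral one whose $\tau$-support is disjoint from that of $\chi$. The equation
$$\partial_\tau\psi_P=\chi P-\eta(\tau)\int\chi P\,d\tau$$
has a smooth solution compactly supported in the box, linear in $P$. We use the sensors given by $u_0$ and $\psi_{x^\alpha}$. The kernel of $P^*u_0+\psi_{P-P^*}$ is at least $\omega(P^*+\chi(P-P^*))\ge\omega P$, with equality on $D$. This proves (S3).

### 4.4 Calderón problem: Unknown conductivity using boundary measurements

For harmonic polynomials $v,v'$ of degree at most $\ell+1$, let $u$ be the potential with boundary value $v$. Then
$$\mathcal F_{vv'}(\gamma):=\pm\langle(\Lambda_a-\Lambda_1)v,v'\rangle=\int\gamma\,\nabla u\cdot\nabla v' ,$$
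so (S1) holds with kernel $\nabla v\cdot\nabla v'$.

Take $v=v'=x_1$. If $a=1-\gamma$, the Dirichlet principle gives $\mathcal F_{vv}\ge\int\gamma$. If $a=1+\gamma$, integrating $a|\nabla u|^2\ge2\partial_1u-1/a$ gives $\mathcal F_{vv}\ge\int\gamma/(1+\gamma)$. So (S2) holds with $\omega=1$ and $\beta=d$.

For (S3) we use a polynomial version of the argument of Calderón (1980). Given orthonormal $e,e'$, put $\zeta=(e+ie')\cdot x$. Its powers are harmonic, and
$$\nabla\zeta^{r+1}\cdot\nabla\bar\zeta^{t+1}=2(r+1)(t+1)\,\zeta^r\bar\zeta^t .$$
The kernels therefore span $(e\cdot x)^j$ for all $e$ and $j\le\ell$, and hence all polynomials of degree at most $\ell$. We keep $\mathcal F_{x_1x_1}$ and one linear combination of entries for each monomial. ∎

## 5 Discussion

We have shown that a positivity-enforcing activation changes what unlabeled data can reveal. With a linear output, a fixed finite set of sensors leaves most of a Gaussian source prior undetermined. With an exponential, sigmoid or softplus output, finitely many sensors determine all of it, and with it the Bayes inverse operator. For priors of infinite rank, our procedure matches the law of the data and does not use the samplewise PI-DION loss.

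The results have limits. The sensors are designed weighted averages, and point sensors are not covered. The degree in Theorem 1 depends on the prior and is not explicit. The proof uses rare samples, so it relies on the Gaussian model far into its tails and gives only a logarithmic rate. We do not know whether that rate is optimal. Non-analytic priors for the two coefficient problems, and the permeability $e^s$ without a background term, remain open.

## 6 Reproducibility Statement

This paper contains no numerical experiments. Proposition 1 is proved in Section 4, and the remaining results are proved in Appendix A.

## A Proof of theorems

That extreme values of $\int e^s$ come from peaks of $s$ is known (Liu and Xu, 2014). Identifying a model from extreme observations is known in econometrics as identification at infinity (Heckman, 1990). The argument below uses these two ideas but none of their results.

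Apart from the final applications, we use only (1) and Definition 1, so $\Omega$ may be any open subset of $Q$. Fix $k\ge1$, put
$$n=2\max(k+2,\beta),$$
and assume that the sensors have degree at least $2n$. For a set $Z\subset D$ of one or two points, let $d_Z=\operatorname{dist}(\cdot,Z)$. Let $Jg$ be the *jet* of $g$, the vector of its derivatives of order at most $k$ at the points of $Z$.

### A.1 Proof of Theorem 1

We begin with the deterministic statement that the sensors read the jet at a peak.

**Lemma 1.** *Let $h\in C^n(Q)$ peak on $Z$ with height $M$, and let $R>0$. There are $C,\lambda_0$, locally uniform in $(h,Z)$, with the following property. If $\lambda\ge\lambda_0$ and*
$$\|s-\lambda h\|_n\le R,\qquad\|s'\|_n\le R\lambda,\qquad|\mathcal G(s)-\mathcal G(s')|\le e^{2\lambda M},$$
*then*

*(a) $|J(s-s')|\le C\lambda^{-1/2}$;*

*(b) $d_Z(x)^ne^{s'(x)-\lambda M}\le C\lambda^{-1/2}$ for all $x\in\overline\Omega$ with $d_Z(x)\ge2/\lambda$.*

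*Proof.* Put $v=e^{s-\lambda M}$, $v'=e^{s'-\lambda M}$ and $r=\lambda^{-1/2}$. Then $v\le Ce^{-c\lambda d_Z^2}$ on $\overline\Omega$, and $v\ge c$ on $B_r(z)$ for each $z\in Z$.

By (1) and (S1), $|\mathcal G(s)|\le Ce^{\lambda M}$, so the same bound holds for $\mathcal G(s')$. Since $s'\ge s'(x)-C$ on $B_{1/\lambda}(x)\cap Q$, condition (S2) gives
$$\min\{\phi(s'(x)-C),1\}\le C\lambda^\beta e^{\lambda M}\qquad(x\in\overline\Omega).$$
The right side tends to zero, so (1) yields $v'\le C\lambda^\beta$. We may now apply (1) and (S1) to both functions, which gives
$$\Big|\int w_l(v-v')\Big|\le C\lambda^{2\beta}e^{\lambda M}\le Ce^{-c\lambda}.$$

Let $P=\pm x^\alpha$ with $|\alpha|\le2n$, and take $w$ from (S3). Because $v\le Ce^{-c\lambda}$ outside $D$,
$$\int\omega P(v'-v)\le\int w(v'-v)+\int_{\Omega\setminus D}(w-\omega P)v\le Ce^{-c\lambda}.$$
Both signs are allowed, so by linearity
$$\Big|\int\omega P(v-v')\Big|\le Ce^{-c\lambda}\|P\|_0\qquad(\deg P\le2n).\tag{2}$$

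Let $q=\prod_{z\in Z}|x-z|^n$. This is a polynomial comparable to $d_Z^n$ on $Q$, and $\int\omega qv\le Cr^{n+d}$. By (2), also $\int\omega qv'\le Cr^{n+d}$. Restricting the latter integral to $B_{1/\lambda}(x)$ and using (S2), we get $d_Z(x)^nv'(x)\le C\lambda^{\beta-(n+d)/2}$. This proves (b), as $n\ge2\beta$.

For (a), put $\sigma=s-s'$, so that $\|\sigma\|_n\le C\lambda$. Hermite interpolation gives a polynomial $P_0$ of degree below $2n$, with coefficients $O(\lambda)$, whose derivatives of order below $n$ agree with those of $\sigma$ on $Z$. By Taylor's theorem, $|\sigma-P_0|\le C_0\lambda q$. Hence $P=P_0-C_0\lambda q$ satisfies
$$0\le\sigma-P\le2C_0\lambda q .$$
Since $\sigma-P$ is nonnegative, the term containing $v'$ can be discarded. With (2),
$$\int\omega\sigma(v-v')\le\int\omega(\sigma-P)v+C\lambda e^{-c\lambda}\le Cr^{n+d-2}.$$
On the other hand,
$$\sigma(v-v')=v\,\sigma(1-e^{-\sigma})\ge\tfrac12v\min(\sigma^2,|\sigma|).$$
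The average of $\min(\sigma^2,|\sigma|)$ over $B_r(z)$ is therefore at most $Cr^{n-2}$. Use $|\sigma|\le t+t^{-1}\min(\sigma^2,|\sigma|)$ with $t=r^{n/2-1}$. It shows that the average of $|\sigma|$ is at most $Cr^{n/2-1}$.

On $B_r(z)$, the Taylor polynomial of $\sigma$ of degree $n-1$ differs from $\sigma$ by at most $Cr^{n-2}$. Rescaling and equivalence of norms on polynomials give
$$|\partial^\alpha\sigma(z)|\le Cr^{n/2-1-|\alpha|}\le Cr\qquad(|\alpha|\le k).\qquad∎$$

Now let $s,s'$ be smooth Gaussian fields. Write $\xi=s-m$, and let $\mathcal H$ be the Cameron–Martin space, with unit ball $\mathcal H_1$. It embeds continuously in $C^n(Q)$. We use the following facts. See Bogachev (1998) and Ledoux and Talagrand (1991) for the first three, and Dudley (2002, §11.6) for the last.

- **(G1) Cameron–Martin.** For $h\in\mathcal H$ with associated linear functional $\hat h$,
$$\mathbb P(\xi\in h+A)=e^{-|h|_{\mathcal H}^2/2}\,\mathbb E[e^{-\hat h(\xi)};\xi\in A].$$
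If $A$ is symmetric, this is at least $e^{-|h|_{\mathcal H}^2/2}\mathbb P(\xi\in A)$.
- **(G2) Borell.** If $\mathbb P(\xi\in A)\ge\frac12$, then $\mathbb P(\xi\notin A+t\mathcal H_1)\le\frac12e^{-t^2/2}$ for $t\ge0$.
- **(G3) Concentration.** $\mathbb P(\|\xi\|_n>t)\le4\exp(-t^2/(8\mathbb E\|\xi\|_n^2))$.
- **(G4) Strassen's theorem and gluing.** If the data laws have Prokhorov distance $\epsilon\ge0$, then $s,s'$ can be coupled so that $\mathbb P(|\mathcal G(s)-\mathcal G(s')|>\epsilon)\le\epsilon$.

Let $\Sigma$ be the covariance matrix of $Js$. We identify a vector $\mu$ with the functional $g\mapsto\mu\cdot Jg$, and put $K\mu(x)=\mathbb E[\xi(x)\,\mu\cdot J\xi]$. Then $K\mu\in\mathcal H$ has associated functional $\mu\cdot J\xi$, and
$$\langle K\mu,g\rangle_{\mathcal H}=\mu\cdot Jg,\qquad JK\mu=\Sigma\mu .$$

The next lemma transfers a peak from one field to the other.

**Lemma 2.** *Suppose the data laws agree and $h\in\mathcal H$ peaks on $Z$ with height $M$. For large $\lambda$ there is $g_\lambda\in\mathcal H'$ with*
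$$|g_\lambda|_{\mathcal H'}\le|h|_{\mathcal H}+1/\lambda,\qquad|J(g_\lambda-h)|\le C/\lambda .$$
*Moreover, for each fixed $\rho>0$ and large $\lambda$, we have $g_\lambda\le M-(\frac12\log\lambda-C_\rho)/\lambda$ on $\overline\Omega\cap\{d_Z\ge\rho\}$.*

*Proof.* Couple the fields so that their data coincide. Let $A$ be a centered ball of $C^n(Q)$ that has probability at least $\frac12$ for both $\xi$ and $\xi'$. By (G1) and (G2),
$$\mathbb P(\xi\in\lambda h+A)\ge\tfrac12e^{-\lambda^2|h|_{\mathcal H}^2/2}>\mathbb P\big(\xi'\notin A+(\lambda|h|_{\mathcal H}+1)\mathcal H_1'\big).$$
So for some outcome the data coincide, $s=\lambda h+O(1)$ and $s'=\lambda g_\lambda+O(1)$ in $C^n(Q)$, with $g_\lambda$ satisfying the norm bound. Lemma 1 gives the other claims. ∎

Suppose that $\Sigma$ is invertible, and fix a jet $j$. Put $\mu=\Sigma^{-1}j$ and
$$\Phi(\lambda,\zeta)=\tfrac12\lambda^2\mu\cdot j+\lambda\mu\cdot(\zeta-Jm).$$
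If $\Sigma'$ is invertible, define $\mu'$ and $\Phi'$ in the same way, with the same $j$.

**Lemma 3.** *Suppose $h=K\mu$ peaks on $Z$, and let $R>0$. There are $C,\lambda_0$ such that, whenever $\lambda\ge\lambda_0$, $\epsilon\le e^{-\lambda^3}$ and $|\zeta|\le R$,*
$$\mathbb P\big(|Js'-\lambda j-\zeta|\le C\lambda^{-1/2}\big)\ge\exp\big(-\Phi(\lambda,\zeta)-C\lambda^{1/2}\big).\tag{3}$$
*If $\Sigma'$ is invertible, then also*
$$\Phi'(\lambda,\zeta)\le\Phi(\lambda,\zeta)+C\lambda^{1/2}.\tag{4}$$
*The constants are locally uniform in $(h,Z)$. They depend on the fields only through upper bounds for $\mathbb E\|s\|_n^2$, $\mathbb E\|s'\|_n^2$, $|\Sigma^{-1}|$ and, in (4), $|\Sigma'^{-1}|$.*

*Proof.* Let
$$A=\{g:\|g\|_n\le R_1,\ |Jg+Jm-\zeta|\le\lambda^{-1/2}\}.$$
The field $\xi$ is the sum of $K\Sigma^{-1}J\xi$ and an independent remainder, and the density of $J\xi$ is bounded below on bounded sets. Hence $\mathbb P(\xi\in A)\ge\lambda^{-C}$ for a large fixed $R_1$. By (G1),
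$$\mathbb P(\xi\in\lambda h+A)\ge\exp(-\Phi(\lambda,\zeta)-C\lambda^{1/2}).$$
Use the coupling (G4). By (G3), for large fixed $R_2$, the probability that $\|s'\|_n>R_2\lambda$ or $|\mathcal G(s)-\mathcal G(s')|>\epsilon$ is less than half of this lower bound. Lemma 1(a) applies on the rest of the event and gives (3).

On the ball appearing in (3), the Gaussian density of $Js'$ is at most $C\exp(-\Phi'(\lambda,\zeta)+C\lambda^{1/2})$. This gives (4). ∎

**Proposition 2.** *Let $k\ge2$. Suppose the data laws agree, $\Sigma$ is invertible, and $K\mu$ peaks on $Z$. Then*
$$\Sigma'\mu=\Sigma\mu\qquad\text{and}\qquad\mu\cdot J(m'-m)\ge0 .$$

*Proof.* Put $h=K\mu$ and $j=\Sigma\mu$. First, $\Sigma'$ is invertible. Otherwise $\nu\cdot Js'$ would be constant for some unit vector $\nu$, and (3) could not hold for both $\zeta=\nu$ and $\zeta=-\nu$.

Let $h'=K'\mu'$. Dividing (4) by $\lambda^2$ and letting $\lambda\to\infty$ gives
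$$|h'|_{\mathcal H'}^2=\mu'\cdot j\le\mu\cdot j=|h|_{\mathcal H}^2 .$$
We claim that equality holds. Suppose it does not. Take $g_\lambda$ from Lemma 2 and set
$$\tilde g_\lambda=g_\lambda+K'\Sigma'^{-1}(j-Jg_\lambda),\qquad g=(1-\theta)\tilde g_\lambda+\theta h',\qquad\theta=\frac{\sqrt{\log\lambda}}{\lambda}.$$
Then $Jg=j$, and $g$ is bounded in $C^3(Q)$ uniformly in $\lambda$. So $g\le M-c\,d_Z^2$ on $\{d_Z\le\rho\}$ for some fixed $\rho>0$. On the rest of $\overline\Omega$, for large $\lambda$,
$$g\le M-(1-\theta)\frac{\frac12\log\lambda-C}{\lambda}+C\theta<M .$$
Thus $g$ peaks on $Z$. Also, for large $\lambda$,
$$|g|_{\mathcal H'}\le|h|_{\mathcal H}+C/\lambda-\theta\big(|h|_{\mathcal H}-|h'|_{\mathcal H'}\big)<|h|_{\mathcal H}.$$
Fix such a $g$ and apply Lemma 2 to it with the two fields interchanged. We obtain $f_i\in\mathcal H$ with $Jf_i\to j$ and $\limsup|f_i|_{\mathcal H}\le|g|_{\mathcal H'}$. But then
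$$|h|_{\mathcal H}^2=\mu\cdot j=\lim\langle h,f_i\rangle_{\mathcal H}\le|h|_{\mathcal H}|g|_{\mathcal H'}<|h|_{\mathcal H}^2,$$
a contradiction.

The terms of order $\lambda^2$ in (4) therefore cancel. Dividing by $\lambda$ gives $\mu'\cdot(\zeta-Jm')\le\mu\cdot(\zeta-Jm)$ for every $\zeta$. This forces $\mu'=\mu$, and both conclusions follow. ∎

From now on, until Section A.4, $s$ is nondegenerate, $k\ge4$, and $Z=(z_1,z_2)$ is a pair of distinct points of $D$. In particular, $\Sigma$ is invertible. Define
$$T_Z\mu=\big(\nabla K\mu(z_1),\ \nabla K\mu(z_2),\ K\mu(z_1)-K\mu(z_2)\big),\qquad\mathcal M_Z=\ker T_Z .$$
Call $Z$ *$k$-visible* if some $K\mu$ peaks on $Z$. In that case the set of such $\mu$ is relatively open in $\mathcal M_Z$, so it spans $\mathcal M_Z$. Visibility is open in $(Z,K)$, because $K\Sigma^{-1}j$ depends continuously on both.

Proposition 2 gives information only on $\mathcal M_Z$. We recover the missing directions by moving the peaks.

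**Lemma 4.** *Let $O$ be an open set of pairs, let $O'\Subset O$, and let $0\le\eta\le1$.*

*(i) If $|(\Sigma-\Sigma')\mu|\le\eta|\mu|$ for all $Z\in O$ and $\mu\in\mathcal M_Z$, then $|(K-K')(z_1,z_2)|\le C\eta^{1/3}$ on $O'$.*

*(ii) If $|\mu\cdot J(m-m')|\le\eta|\mu|$ for all such $Z$ and $\mu$, then $|(m-m')(z_1)|\le C\eta^{1/3}$ on $O'$.*

*The constant depends on $s'$ only through bounds on finitely many derivatives of $m'$ and $K'$.*

*Proof.* Let $\mu_Z$ be the functional of order two on $Z$ for which $h_Z=K\mu_Z$ has value zero, gradient zero and Hessian $I$ at both points. It belongs to $\mathcal M_Z$ and depends smoothly on $Z$. Its derivatives $\partial_Z^\alpha\mu_Z$ with $|\alpha|\le2$ are functionals of order at most four on $Z$.

Differentiate $h_Z(z_i)=0$ and $\nabla h_Z(z_i)=0$ with respect to $Z$ in a direction $v=(v_1,v_2)$. This gives
$$(\partial_vh_Z)(z_i)=0,\qquad\nabla(\partial_vh_Z)(z_i)=-v_i,\qquad(\partial_v^2h_Z)(z_i)=|v_i|^2 .$$
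So $T_Z\partial_v\mu_Z=(-v_1,-v_2,0)$, and the last component of $T_Z\partial_v^2\mu_Z$ is $|v_1|^2-|v_2|^2$. These vectors span $\mathbb R^{2d+1}$. Consequently, each evaluation functional has a decomposition
$$\delta_{z_i}=\mu+\sum_{|\alpha|\le2}c_\alpha\,\partial_Z^\alpha\mu_Z,\qquad\mu\in\mathcal M_Z,\tag{5}$$
with $\mu$ and $c_\alpha$ locally bounded in $Z$.

Regard $\Gamma=K-K'$ as a bilinear form on functionals. Under (i), the functions $Z\mapsto\Gamma(\partial_Z^\alpha\delta_{z_1},\mu_Z)$ with $|\alpha|\le2$ are locally $O(\eta)$ and locally bounded in $C^3$. By interpolation, their derivatives of order at most two are $O(\eta^{1/3})$ on $O'$. The Leibniz rule then gives $\Gamma(\delta_{z_1},\partial_Z^\alpha\mu_Z)=O(\eta^{1/3})$ for $|\alpha|\le2$. Now apply (5) with $i=2$.

For (ii), interpolate the function $Z\mapsto\mu_Z\cdot J(m-m')$ and apply (5) with $i=1$. ∎

It remains to produce visible pairs. We use Kergin interpolation, which Gass and Stecconi (2024) also use to handle nearby points of a Gaussian field.

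**Lemma 5.** *(i) There is $\rho_0>0$, depending only on $K$, such that $Z$ is $4$-visible whenever $d_Z\le2\rho_0$ on $\Omega$.*

*(ii) If $s$ is analytic, there is $k\ge4$ such that every pair is $k$-visible.*

*Proof.* Put $g_Z(x)=-1-|x-z_1|^2|x-z_2|^2$. If $h$ has the same 4-jet as $g_Z$ on $Z$, then
$$|h-g_Z|\le C_1\|h-g_Z\|_5\,d_Z^5\le C_1\|h-g_Z\|_5\,d_Z\,|x-z_1|^2|x-z_2|^2 .$$
Hence $h$ peaks on $Z$ as soon as
$$C_1\|h-g_Z\|_5\sup_\Omega d_Z<1.\tag{6}$$

Let $\Pi_Z$ be the Kergin interpolation operator with each of $z_1,z_2$ repeated five times. It projects $C^9(Q)$ onto the space $\mathcal X$ of polynomials of degree at most nine, preserves 4-jets on $Z$, and is bounded uniformly in $Z\in Q^2$ (Kergin, 1980; Micchelli, 1980).

By nondegeneracy, for each $\eta>0$ there is a linear map $E:\mathcal X\to\mathcal H$ with $\|EP-P\|_9\le\eta\|P\|_9$. For small $\eta$, the map $\Pi_ZE$ has a uniformly bounded inverse on $\mathcal X$. The functions
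$$f_Z=E(\Pi_ZE)^{-1}g_Z$$
have the same 4-jets as $g_Z$ and satisfy $\|f_Z-g_Z\|_9\le C\eta$. They lie in a bounded subset of the finite-dimensional space $E\mathcal X$.

Let $h$ be the orthogonal projection of $f_Z$ in $\mathcal H$ onto the space of functions $K\mu$ with $\mu$ of order at most $k$ on $Z$. This projection preserves $k$-jets on $Z$. For $k=4$ and fixed $\eta$, the norm $\|h-g_Z\|_5$ is bounded uniformly in $Z$. So (6) proves (i).

If $s$ is analytic, every $f\in\mathcal H$ is analytic, since
$$|\partial^\alpha f(x)|^2\le|f|_{\mathcal H}^2\,\partial_x^\alpha\partial_y^\alpha K(x,x).$$
For each $z\in Q$, the functions $K\mu$ with $\mu$ supported at $z$ are therefore dense in $\mathcal H$. The distance from a fixed $f$ to those of order at most $k$ is continuous in $z$ and decreases to zero as $k\to\infty$. By Dini's theorem, it tends to zero uniformly in $z$. Applying this to a basis of $E\mathcal X$ gives $|h-f_Z|_{\mathcal H}\to0$ uniformly in $Z$. Choosing $\eta$ small and then $k$ large ensures (6). ∎

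**Completion of the proof.** Take $k$ from Lemma 5(ii) and $\ell\ge4\max(k+2,\beta)$. Proposition 2 gives $(\Sigma-\Sigma')\mu=0$ on $\mathcal M_Z$ for every pair $Z$. By Lemma 4(i) with $\eta=0$ and continuity, $K'=K$ on $D\times D$. If $s'$ is analytic, equality extends to $Q\times Q$. If $D=\Omega$, it extends to $\overline\Omega\times\overline\Omega$.

In either case $K'\mu=K\mu$ on $\overline\Omega$. So Proposition 2 also applies with the fields interchanged, and $\mu\cdot J(m-m')=0$ on $\mathcal M_Z$. Lemma 4(ii) gives $m'=m$ on $D$, and this identity extends in the same way.

For analytic $s'$, this argument needs only one open set of visible pairs. Since visibility is open in $(Z,K)$, a finite covering gives the uniformity in Remark 1. ∎

### A.2 Proof of Theorem 2

Replace both $\Omega$ and $D$ by $B_1\cup B_2$, and take $\omega=\chi_{B_1}+\chi_{B_2}$. The two windows satisfy Definition 1 with $\beta=d+2$ and degree $\ell_d$, which equals $2n$ for $k=4$.

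By Lemma 5(i), every pair of distinct points in $B_1\times B_2$ is 4-visible. Proposition 2 and Lemma 4(i) give $K'=K$ on $B_1\times B_2$.

Using the window $B_1$ alone gives $K'=K$ on $B_1\times B_1$. The last step of the proof of Theorem 1, with $\Omega=D=B_1$, then gives $m'=m$ on $B_1$. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

By Montel's theorem, the pairs $(m',K')$ in $\mathcal P$ form a compact set in the $C^\infty$ topology. By Sobolev embedding, $\mathbb E\|s'\|_n^2$ is bounded on $\mathcal P$. Convergence of means and covariances therefore implies weak convergence on $C(Q)$, and hence convergence of the data laws. Theorem 1 now shows that $(m',K')$ is as close to $(m,K)$ in $C^\infty$ as we wish once $\epsilon$ is small. It suffices to treat such $\epsilon$.

Fix a $k$-visible pair $Z_0$ and the jet $j_0$ of a peaking function $K\mu$. Let $Z$ be near $Z_0$. Let $j$ be near $j_0$, with zero gradients and equal values at the two points. For small $\epsilon$, both $K\Sigma^{-1}j$ and $K'\Sigma'^{-1}j$ peak on $Z$, and Lemma 3 applies in both directions with uniform constants. Thus
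$$|\Phi(\lambda,\zeta)-\Phi'(\lambda,\zeta)|\le C\lambda^{1/2}\qquad\text{for }|\zeta|\le1,\quad\lambda_0\le\lambda\le\Lambda:=(\log1/\epsilon)^{1/3}.$$
Varying $\zeta$ at $\lambda=\Lambda$ gives $|\mu-\mu'|\le C\Lambda^{-1/2}$. Comparing $\lambda=\Lambda$ with $\lambda=\Lambda/2$ at $\zeta=0$ eliminates the quadratic term and gives $|\mu\cdot Jm-\mu'\cdot Jm'|\le C\Lambda^{-1/2}$.

Since $(\Sigma-\Sigma')\mu=\Sigma'(\mu'-\mu)$, both hypotheses of Lemma 4 follow by linearity, with $\eta=C\Lambda^{-1/2}$. So $K-K'$ and $m-m'$ are $O(\Lambda^{-1/6})$ on fixed real open sets. They are also holomorphic and uniformly bounded on fixed complex neighborhoods. The two-constants theorem, applied in one variable at a time, bounds them on $Q\times Q$ and $Q$ by a fixed positive power of $\Lambda^{-1}$. This proves Theorem 3.

For the corollary, the minimizer exists by compactness, and $\mathbb E|Y|<\infty$ by (G3). Let $t=1/(12L)$. Cover the ball of radius $N^t$ by $O(N^{1/6})$ disjoint cubes of diameter $N^{-t}$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for large $N$, each cube has empirical mass within $N^{-1/3}$ of its true mass.

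The empirical law is thus within Prokhorov distance $O(N^{-t})$ of the law of $Y$. The same holds for the data law of $\hat\pi_N$, by minimality, and Theorem 3 gives the rate.

In particular, $\hat\pi_N\to\pi$ weakly on $C(Q)$. Realize this as almost sure convergence by Skorokhod's theorem. By equicontinuity, the squared errors converge uniformly over $\mathcal A$, and by (G3) they are uniformly integrable. The risks therefore converge uniformly. ∎

### A.4 Proof of Theorem 4

Take $k=2p-1$ and $\hat V=\operatorname{span}\{\hat t_i\}$. Suppose $h\in V$ peaks at a single point $z$. The event $\|s-\lambda h\|_n\le1$ has probability at least $e^{-C\lambda^2}$. For large fixed $R$, the event $\|\hat s\|_n>R\lambda$ has smaller probability. Lemma 1(a) therefore gives elements $\hat s\in\hat V$ with $|J(\lambda h-\hat s)|\le C$. Dividing by $\lambda$ and letting $\lambda\to\infty$ shows that
$$Jh\in J\hat V.\tag{7}$$

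Next we show that $J$ is injective on $X=V+\hat V$ for a dense open set of points $z$. Let $X_i(z)$ consist of the elements of $X$ whose $i$-jet vanishes at $z$, with $X_{-1}=X$. On a dense open set, the dimensions of $X_0(z),\dots,X_{2p}(z)$ are locally constant. Since $\dim X\le2p$, we have $X_i=X_{i+1}$ locally for some $-1\le i\le2p-1$.

Let $v_z$ be a smooth section of $X_i(z)$. Its $(i+1)$-jet vanishes at $z$, so differentiating the conditions defining $X_i(z)$ gives $\partial_zv_z\in X_i(z)$. Hence $X_i(z)$ is locally independent of $z$. Its elements vanish on an open set, so they are zero by analyticity. Thus $X_{2p-1}(z)=0$.

For such $z$, (7) implies $h\in\hat V$. All elements of $V$ near the one in the hypothesis peak at a single point. That point is a submersive function of the element, by the implicit function theorem and the assumption on the gradients. Hence $\hat V$ contains a nonempty open subset of $V$. As $\dim\hat V\le p$, we conclude that $\hat V=V$.

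If $\mathcal G$ is injective on $V$, the identity $\mathcal G(\hat s)=\mathcal G(s)$ gives $\hat s=s$ almost surely. ∎
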